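# Precision Limits of Logarithmically Quantized Gradient Tracking on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic quantization has been proposed for training maximum-margin classifiers over networks without the error of uniform quantization. We test this proposal on the continuous-time gradient-tracking dynamics of Doostmohammadian and Pequito, with linearly separable data and the unregularized smoothed hinge loss. Let $\rho_x,\rho_y\le1$ be the quantization levels of the states and the trackers. Our results hold under arbitrary switching among finitely many strongly connected, weight-balanced graphs, and for every bounded step-size with infinite integral.

For small $\rho_x$, the asymptotic error in the classifier's direction is $O(\rho_x\rho_y)$, with data-dependent constants, and this order is attained. On a three-point data set with relative margin at least $\rho_x\rho_y/600$, a network started at the maximum-margin classifier misclassifies a training point at arbitrarily late times. Guaranteeing eventual correct classification at relative margin $\Gamma$ takes $\log_2(1/\Gamma)+O(\log\log(1/\Gamma))$ mantissa bits, summed over the two channels. In contrast, a uniform quantizer of any width recovers the maximum-margin direction exactly.

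## I. Introduction

Agents that learn over a bandwidth-limited network must round their messages. Doostmohammadian and Pequito [1] add a memoryless logarithmic quantizer to gradient tracking and apply it to support vector machines (SVM). They argue that it gives exact convergence where uniform quantization leaves a gap; see also [2].

When the cost has a finite minimizer, both quantizers share an obstruction that is familiar from quantized consensus [3]: agents inside one quantization cell cannot see that they disagree. Such a configuration is an equilibrium if the trackers vanish and the local gradients sum to zero. Exact convergence can be restored by encoders with memory [4], [5].

Separable classification is a more favorable test for [1]. Without regularization there are no such equilibria. The weights grow without bound and only their direction matters, which seems to suit a quantizer with constant relative precision. Centralized gradient descent converges in direction to the hard-margin SVM [6], [7], and decentralized methods with exact messages are studied in [8]. We show that in this setting the ranking of the two quantizers is the reverse of that in [1].

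The contributions, under Assumptions 1–2 below and for levels at most 1, are these.

**1.** On one fixed data set, every solution loses a fraction of order $\rho_x\rho_y$ of the margin at arbitrarily late times (Theorem 1).

**2.** On another, from a particular initial state, the network average misclassifies a training point at arbitrarily late times. The relative margin is at least $\rho_x\rho_y/600$, and at least $\rho_x/300$ if the tracker quantizer has any underflow (Theorem 2).

**3.** For every separable data set and small $\rho_x$, the directional error without underflow is $O(\rho_x\rho_y)$. Classification eventually succeeds if $\rho_x\le c\,\Gamma/\log(2/\Gamma)$, where $c$ is absolute (Theorem 3).

**4.** Every state quantizer with vanishing relative error at infinity, including every uniform one, gives the exact maximum-margin direction (Theorem 3).

## II. Problem Formulation and Assumptions

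There are $n\ge2$ agents and data $a_1,\dots,a_N\in\mathbb R^m$, each a feature vector multiplied by its label. Agent $i(j)$ holds $a_j$. The costs are
$$f_i(x)=\sum_{j:\,i(j)=i}\ell(a_j^\top x),\qquad \ell(s)=\tfrac1\mu\log\big(1+e^{\mu(1-s)}\big),\qquad F=\sum_if_i ,$$
with $\mu>0$. This is the SVM cost of [1] without its regularizer. Put $\phi(s)=-\ell'(s)=1/(1+e^{\mu(s-1)})$, so that $|\phi'|\le\mu\phi$. Let $M(x)=\min_ja_j^\top x$ and $R=\max_j\|a_j\|$.

**Assumption 1.** The margin $\gamma=\max_{\|x\|=1}M(x)$ is positive.

The maximizer $u$ is the hard-margin direction, and $\Gamma=\gamma/R$ is the *relative margin*. The vector $v^*=\gamma u$ is the point of least norm in the convex hull of the data. Hence
$$a_j^\top v^*\ge\gamma^2,\qquad M(x)\le x^\top v^*.\tag{1}$$

**Assumption 2.** The network switches measurably among finitely many strongly connected, weight-balanced digraphs with nonnegative weights. The step-size $\alpha(t)>0$ is measurable and bounded, and $A(t)=\int_0^t\alpha\to\infty$.

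The Laplacian is $(L\zeta)_i=\sum_jw_{ij}(t)(\zeta_i-\zeta_j)$. Let $\kappa>0$ be the least weight of a directed cut in these graphs.

A quantizer $q$ is *admissible* if it is odd and nondecreasing, and $q(z)/z$ lies between two positive constants for large $z$. All quantizers below are admissible. The *ideal logarithmic* quantizer of level $\rho$, used in [1], is
$$q(z)=\operatorname{sgn}(z)\exp\big(\rho\,[\log|z|/\rho]\big),$$
where $[\cdot]$ rounds to the nearest integer. Write $r=e^\rho$. The *thresholds* of $q$ are $\pm r^{k+1/2}$, $k\in\mathbb Z$, and its jump at a threshold $\theta$ is $(r^{1/2}-r^{-1/2})|\theta|$. A *cell* is a closed interval between consecutive thresholds of the same sign.

The version *with underflow* is set to zero for $|z|<\theta_0$, where $\theta_0>0$ is a threshold. The word "logarithmic" alone covers both versions.

**Problem 1.** Determine which quantizers make gradient tracking recover $u$, and how fine they must be for every agent eventually to classify all the data correctly.

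## III. Quantized Gradient Tracking on Separable Data

### A. The Quantized Dynamics

We allow the two channels of [1] to use different quantizers $q_x,q_y$:
$$\dot x_i=-\sum_jw_{ij}(\xi_i-\xi_j)-\alpha y_i,\qquad \dot y_i=-\sum_jw_{ij}(\eta_i-\eta_j)+\tfrac{d}{dt}\nabla f_i(x_i).\tag{2}$$
Here $\xi_i\in Q_x(x_i)$ and $\eta_i\in Q_y(y_i)$ coordinatewise, with $Q(z)=[q(z^-),q(z^+)]$.

The jumps are filled because classical solutions of quantized consensus need not exist [3]. A solution is a locally absolutely continuous function satisfying (2) almost everywhere. This includes all Filippov and Krasovskii solutions. Solutions exist for all $t\ge0$, since the right-hand side is upper semicontinuous in the state, with compact convex values and linear growth.

We always require $\sum_iy_i(0)=\sum_i\nabla f_i(x_i(0))$, and this identity then holds at all times. The choice $y(0)=0$ in [1] meets this requirement only if the initial gradients sum to zero.

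A bar denotes the average over agents. Put
$$W=\sum_j\phi(a_j^\top x_{i(j)}),\qquad \pi_j=\frac{\phi(a_j^\top x_{i(j)})}{W},\qquad \tau(t)=\frac1n\int_0^t\alpha W .$$
Then
$$\frac{d\bar x}{d\tau}=v:=\sum_j\pi_ja_j,\qquad \gamma\tau-C\le u^\top\bar x\le\|\bar x\|\le R\tau+C.\tag{3}$$
Unless stated otherwise, $c$ and $C$ are positive constants that do not depend on time.

Each coordinate of either equation in (2) has the form
$$\dot z=-L\zeta+b,\qquad \zeta_i\in Q(z_i),\qquad z\in\mathbb R^n.\tag{4}$$
Let $\operatorname{osc}z=\max_iz_i-\min_iz_i$ and $G(z)=\sum_{i<j}|z_i-z_j|$, so that $\operatorname{osc}z\le G(z)\le n^2\operatorname{osc}z$. We say that $z$ *straddles* $\theta$ if $\min_i z_i<\theta<\max_i z_i$. The next lemma uses sums of sorted entries, as in [9].

**Lemma 1.** Solutions of (4) have the following properties.

(i) Almost everywhere, $\dot G\le-2\kappa\operatorname{osc}\zeta+n\|b\|_1$ and $\frac d{dt}\operatorname{osc}z\le\operatorname{osc}b$.

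(ii) Suppose $q$ jumps by $J$ at $\theta$, and $\kappa J\ge n\|b\|_1$ on a time interval. If $z$ does not straddle $\theta$ at the start of the interval, it does not do so within it.

(iii) Let $q$ be logarithmic. At almost every time when all $z_i$ lie in one cell:

- $\|\dot z\|\le C\|b\|$, where $C$ depends only on the graphs;
- if no agent with $b_i<0$ is at the lower endpoint, then $\dot z_i\ge\min(b_i,0)$ for all $i$;
- if in addition no agent with $b_i>0$ is at the upper endpoint, then $\dot z=b$.

*Proof.* For a nonempty proper set $S$ of agents, balance gives
$$\mathbf 1_S^\top L\zeta=\sum_{i\notin S,\,j\in S}w_{ij}\zeta_j-\sum_{i\in S,\,j\notin S}w_{ij}\zeta_j ,$$
and the two sums have the same total weight. Therefore
$$\mathbf 1_S^\top L\zeta\ge\kappa\big(\min_S\zeta-\max_{S^c}\zeta\big)\quad\text{whenever the bracket is nonnegative.}\tag{5}$$
Sort the agents by decreasing $z$, breaking ties by decreasing $\zeta$. This also sorts $\zeta$. Let $S_k$ be the first $k$ agents. At almost every time, tied agents have equal derivatives, and agents at a threshold have derivative zero.

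(i) We have $\dot G=2\sum_{k<n}\mathbf 1_{S_k}^\top\dot z-(n-1)\mathbf 1^\top\dot z$, in which each $\dot z_i$ has a coefficient of modulus less than $n$. Now apply (5) and $\mathbf 1^\top L=0$. The second bound holds because $(L\zeta)_i$ is nonnegative for the first agent and nonpositive for the last.

(ii) Suppose $z$ straddles $\theta$. Among the sets $S_k$ with $\{z_i>\theta\}\subseteq S_k\subseteq\{z_i\ge\theta\}$, one has bracket at least $J/n$ in (5). Using this set, both $\sum_i(z_i-\theta)^+$ and $\sum_i(\theta-z_i)^+$ have nonpositive derivative. Their minimum therefore cannot leave zero.

(iii) If all agents are at the same endpoint, then $\dot z=0$ and $\mathbf 1^\top b=0$, and the claims follow. Otherwise, let $\nu$ be the value of $q$ inside the cell, and put $S_\pm=\{i:\pm(\zeta_i-\nu)>0\}$. These are proper subsets, whose agents rest at the upper and lower endpoint respectively.

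Each positive gap in the sorted $\zeta$ has $S_k\subseteq S_+$ or $S_k^c\subseteq S_-$. By (5), that gap is at most $\|b\|_1/\kappa$, which gives the first claim.

Also by (5), a nonempty $S_\pm$ satisfies $\pm\sum_{i\in S_\pm}b_i>0$. Under the hypothesis of the second claim, $S_-$ is therefore empty, and every agent outside $S_+$ has $\dot z_i\ge b_i$. Under that of the third, $\zeta=\nu\mathbf 1$. ∎

If $q_y$ is ideal logarithmic, each coordinate also satisfies
$$\operatorname{osc}y\le\sqrt{r_y}\operatorname{osc}\eta+(r_y-1)|\bar y|.\tag{6}$$
Indeed, $y_i$ is $\eta_i$ times a factor in $[r_y^{-1/2},r_y^{1/2}]$. This proves (6) when $\min y\le0\le\max y$. If all entries are positive, it gives $\max y\le r_y\min y+\sqrt{r_y}\operatorname{osc}\eta$. The negative case is symmetric.

**Lemma 2.** Under Assumptions 1–2, $y$ is bounded. Moreover:

(i) If $q_x$ is logarithmic, no coordinate of $x$ ever straddles a threshold of sufficiently large modulus, and $|x_{ik}-\bar x_k|\le(r_x-1)|\bar x_k|+C$.

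(ii) If $q_x(z)/z\to1$ as $z\to\infty$, then $\|x_i-\bar x\|=o(\tau)$.

In both cases $\tau\to\infty$.

*Proof.* Fix a coordinate. Let $z$ be $y$ minus the vector of local gradients, and let $Y=\max_i|y_i|$. The gradients are bounded, so $z-y$ and $\bar y$ are bounded, and
$$\tfrac d{dt}\tfrac12\|z\|^2=-y^\top L\eta+O(1+Y).$$
Summation by parts and (5) give
$$y^\top L\eta\ge\kappa\sum_{k<n}(y_{(k)}-y_{(k+1)})(\eta_{(k)}-\eta_{(k+1)}),$$
where the entries are sorted as in Lemma 1.

By symmetry, assume $\max y=Y$. Choose $c_1,c_2$ with $c_1s\le q_y(s)\le c_2s$ for large $s$, and put $B=2c_2/c_1$. One of the $n$ intervals $(YB^{-k-1},YB^{-k})$, $0\le k<n$, contains no $y_i$. For large $Y$ it lies above $\bar y$, so it separates two consecutive entries. Their gaps in $y$ and in $\eta$ are both at least $cY$. Thus $y^\top L\eta\ge cY^2$ for large $Y$, and $z$ and $y$ are bounded.

Part (i) follows from Lemma 1(ii), because $\alpha y$ is bounded and the jumps grow without bound.

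For (ii), every small $\delta>0$ satisfies $\operatorname{osc}x\le\operatorname{osc}\xi+\delta(|\bar x|+\operatorname{osc}x)+C_\delta$. Lemma 1(i) and (3) give $\dot G(x)\le-cG(x)+C\delta\tau+C_\delta$, with $c,C$ independent of $\delta$. Since $\tau$ is increasing, $G(x)\le C\delta\tau+C_\delta$.

In either case, bounded $\tau$ would make $x$ bounded and $W$ bounded below, contradicting $A\to\infty$. So $\tau\to\infty$, which also completes (ii). ∎

### B. Lower Bounds for Log-Quantized Dynamics

In this subsection both quantizers are logarithmic, with $\rho_x,\rho_y\in(0,1]$. Define
$$\beta=1+\frac{r_x-1}{2r_y},\qquad \sigma=\begin{cases}\dfrac1n+\dfrac{n-1}{n}\cdot\dfrac{r_y-1}{\rho_y}&\text{if $q_y$ is ideal,}\\[2mm] \dfrac1n&\text{if $q_y$ has underflow,}\end{cases}\qquad \Delta=\frac{(\sigma-1)(\beta-1)}\beta .$$
Then $1<\beta<2$, $|\Delta|<1$ and $(\beta-1)/\beta\ge\rho_x/(3e-1)$. Hence
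$$\Delta\ge\rho_x\rho_y/30\quad\text{(ideal)},\qquad -\Delta\ge\rho_x/15\quad\text{(underflow)}.\tag{7}$$

Consider a coordinate on which only the cost of agent $h$ depends. Let $g$ be minus that partial derivative, and let $p=-y$. In this coordinate,
$$\dot x=-L\xi+\alpha p,\qquad\dot p=-L\eta+\dot g\,e_h,\qquad\mathbf 1^\top p=g.\tag{8}$$
The next lemma shows that, early in each large cell, the network average advances $\sigma$ times as far as agent $h$. This factor does not depend on the topology or the step-size.

**Lemma 3.** Suppose that a solution of (8) satisfies the following from some time on.

- (H1) At each time, $x$ lies in one positive cell.
- (H2) $g=(1+o(1))\,g_0e^{-\lambda x_h}$ for constants $g_0,\lambda>0$.
- (H3) If $q_y$ is ideal, $p$ lies in one positive cell at each time. If $q_y$ has underflow, $p=ge_h$.

Then $x_h\sim\lambda^{-1}\log A$. Moreover, as $X\to\infty$ through thresholds of $q_x$,
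$$x_h(t)=(\beta+o(1))X\quad\Longrightarrow\quad\bar x(t)=\big(\beta(1+\Delta)+o(1)\big)X.\tag{9}$$

*Proof.* **Step I (growth).** Since $p\ge0$, Lemma 1(iii) shows that every $x_i$ is nondecreasing. Also $n\dot{\bar x}=\alpha g$, so $\dot x_h\le\alpha g$. Integrating these two relations and using $\bar x\le r_xx_h$ gives
$$e^{\lambda x_h}\le C(1+A),\qquad A\le C(1+x_he^{\lambda x_h}).$$
Hence $x_h\sim\lambda^{-1}\log A$ and $g\to0$.

**Step II (trackers).** Let $q_y$ be ideal, and write $r=r_y$. At a late time $t$, choose the threshold $\theta$ with $n\theta\le g(t)<nr\theta$. We claim that
$$p_h=\max\{\theta,\;g-(n-1)r\theta\}+o(g).\tag{10}$$
The maximum is a lower bound, because $p\in[\theta,r\theta]^n$.

Let $s_0$ be the last earlier time with $g=nr\theta$. At that time all $p_i=r\theta$. On $[s_0,t]$, Lemma 1(iii) shows that every $p_i$ with $i\ne h$ is nondecreasing while $p_h>\theta$.

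If $p_h>\theta$ throughout, these entries stay at $r\theta$, and $p_h=g-(n-1)r\theta$. Otherwise, let $s$ be the last time in $[s_0,t]$ with $p_h=\theta$. Then $p_h(t)\le\theta+g(t)-g(s)$. By (H2) and the monotonicity of $x_h$, we have $g(s)\ge(1-o(1))g(t)$. This proves (10).

It follows that $g/(np_h)=\Psi(\log g)+o(1)$, where $\Psi$ is continuous and $\rho_y$-periodic. Its mean is
$$\frac1{\rho_y}\int_{n\theta}^{nr\theta}\frac{dg}{n\max\{\theta,\,g-(n-1)r\theta\}}=\frac{(n-1)(r-1)+\rho_y}{n\rho_y}=\sigma .$$
With underflow, the same conclusion holds with $\Psi\equiv1/n$.

**Step III (states).** When $\bar x=X$, (H1) forces all $x_i=X$. From then until some agent reaches $r_xX$, Lemma 1(iii) gives $\dot x=\alpha p$. So $x_i-X\le r_y(x_h-X)$ by (H3), and this phase lasts at least until $x_h=X+2(\beta-1)X$. During it,
$$\frac{d\bar x}{dx_h}=\frac g{np_h}=\Psi(\log g_0-\lambda x_h)+o(1).$$
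Integrating up to $x_h=(\beta+o(1))X$ gives $\bar x=(1+\sigma(\beta-1)+o(1))X$, which is (9). ∎

For ideal $q_y$ we will use the following persistence property.

**(P)** There is $c_*>0$, depending only on $n,\kappa,\rho_y$, such that once $p$ lies in one positive cell, it continues to do so while $g>0$ and $|\dot g|\le c_*g$. The cell may change.

Indeed, shortly after a time at which $p$ lies in one cell, every threshold that $p$ could straddle has jump at least $cg$. Lemma 1(ii) then applies. Lying in one cell is also a closed condition while $g>0$, so (P) follows.

**Theorem 1.** Let Assumption 2 hold. Let $q_x$ be logarithmic and $q_y$ ideal logarithmic, with levels at most 1. Give agent $i$ the single point $a_i=e_i\in\mathbb R^n$. Then every solution satisfies
$$\liminf_{t\to\infty}\ \min_i\frac{M(x_i)}{\|x_i\|}\le\frac\gamma{1+\Delta}\le\frac{\gamma}{1+\rho_x\rho_y/30}.$$

*Proof.* **Step I (hypotheses H1 and H2).** Coordinate $h$ obeys (8) with $g=\phi(x_h)$. Its average is increasing. If the average were bounded, Lemma 2(i) would bound $x_h$, so $g$ would be bounded below, contradicting $A\to\infty$. Thus $\bar x\to\infty$. Lemma 2(i) now gives (H1), and (H2) holds with $\lambda=\mu$. In particular, $g\to0$.

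**Step II (hypothesis H3).** Lemma 1(iii) gives $|\dot g|\le Cg\|p\|\le Cg$. By Lemma 1(i) and (6), $\dot G(p)\le-cG(p)+Cg$. Hence $p\to0$, and so $\dot g=o(g)$.

Suppose $p$ is not in one cell. Then it straddles the largest threshold strictly below $\max p$. Since $\max p\ge g/n$, this gives $\operatorname{osc}\eta\ge cg$. With (6), we obtain $\operatorname{osc}\eta\ge c(g+G(p))$. At late times of this kind, $H=G(p)/g$ satisfies
$$\dot H\le-(c-o(1))(1+H)\le-c/2 .$$
Since $H\ge0$, the vector $p$ must lie in one cell at arbitrarily late times. Property (P) then gives (H3).

**Step III (the margin).** For each large threshold $X$, choose $t$ with $\log A(t)=\mu\beta X$. Lemma 3 applies to every coordinate and gives
$$x_{ii}=(\beta+o(1))X\ \text{ for all }i,\qquad \|\bar x\|=\sqrt n\,\big(\beta(1+\Delta)+o(1)\big)X.$$
Some agent has $\|x_i\|\ge\|\bar x\|$. The claim follows from $M(x_i)\le x_{ii}$ and $\gamma=1/\sqrt n$. ∎

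The main lower bound turns this loss of margin into classification errors that averaging the agents' models cannot remove.

**Theorem 2.** Let Assumption 2 hold, and let both quantizers be logarithmic with levels at most 1. Give one agent $h$ the three points
$$a_1=(1,0),\qquad a_2=(0,\beta),\qquad a_3=3a_2-\frac4\Delta(a_1-a_2),$$
and give the others no data. Then $u$ is parallel to $(\beta,1)$, and
$$\Gamma\ge\rho_x\rho_y/600\ \text{ if $q_y$ is ideal},\qquad \Gamma\ge\rho_x/300\ \text{ if $q_y$ has underflow}.$$
Start every agent at $x^0=T(\beta,1)$. Take $y_i(0)=\nabla F(x^0)/n$ if $q_y$ is ideal, and $y_i(0)=\nabla f_i(x^0)$ if it has underflow. For all sufficiently large $T$, every solution satisfies
$$\liminf_{t\to\infty}a_3^\top\bar x(t)=-\infty .$$
Thus the average classifier, and at least one agent, misclassify $a_3$ at arbitrarily late times, and $F(\bar x(t))$ is unbounded.

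*Proof.* **Step I (the data).** The least-norm point of the segment $[a_1,a_2]$ is parallel to $(\beta,1)$. The inner products of the three points with $(\beta,1)$ are $\beta,\beta,3\beta$. So this is the hard-margin direction, and $\gamma=\beta/\sqrt{1+\beta^2}$. Since $R\le7\sqrt{1+\beta^2}/|\Delta|$, we have $\Gamma\ge|\Delta|/20$. Now use (7).

**Step II (the third point has negligible gradient).** Constants in this step do not depend on $T$. Put $s_j=a_j^\top x_h$. Both coordinates obey (8), with
$$g_1=\phi(s_1)+a_{31}\phi(s_3),\qquad g_2=\beta\phi(s_2)+a_{32}\phi(s_3).$$
Consider the conditions
$$s_1,s_2\ge T,\qquad(2+4/|\Delta|)\,|s_1-s_2|\le s_2.\tag{11}$$
They imply $s_3\ge2\max(s_1,s_2)$. For large $T$ they therefore give
$$g_1=\phi(s_1)\big(1+O(e^{-\mu s_2})\big),\qquad g_2=\beta\phi(s_2)\big(1+O(e^{-\mu s_2})\big),\qquad|\dot g_k|\le Cg_k\|\dot x_h\|.\tag{12}$$

At time 0, (11) holds, and so do (H1) and (H3) in both coordinates. Suppose that all of these hold on $[0,t_1]$. As in Step I of Lemma 3, $s_1$ and $s_2$ are nondecreasing from $\beta T$, and
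$$e^{\mu s_k}\le e^{\mu\beta T}+CA,\qquad A\le Cs_ke^{\mu s_k}\qquad(k=1,2).$$
Hence $e^{\mu s_1}\le Cs_2e^{\mu s_2}$, and likewise with the indices exchanged. It follows that
$$|s_1-s_2|\le C\log\max(s_1,s_2).\tag{13}$$
For large $T$, the inequalities (11) are thus strict at $t_1$, and they persist for a short time. During that time $\|p\|=O(e^{-\mu T})$. The other conditions persist as well.

- (H1) persists by Lemma 1(ii). Lemma 1(iii) then gives $\|\dot x\|=O(e^{-\mu T})$.
- For ideal $q_y$, (H3) persists by (12) and (P).
- With underflow, all trackers have modulus below $\theta_0$. So $\eta=0$, and (H3) persists.

All these conditions also pass to limits in time, so they hold for every $t$. Then $s_1,s_2\to\infty$, and (12) gives (H2) in both coordinates.

**Step III (the errors).** For each large threshold $X$, take the time at which $\bar x_2=X$. Then $x_{h2}=X$ by (H1), and $x_{h1}=(\beta+o(1))X$ by (13). Lemma 3 gives $\bar x_1=(\beta(1+\Delta)+o(1))X$. Consequently
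$$a_3^\top\bar x=3\beta X-\frac4\Delta\,\beta\Delta X+o(X)=-\beta X+o(X).\qquad∎$$

By (13), the classifier of agent $h$ converges in direction to $u$. The only agent that holds $a_3$ always classifies it correctly, and so produces almost no gradient to correct the others.

### C. Upper Bounds

Assume that $q_x$ is of either type in Lemma 2. Put
$$\varepsilon=\limsup_{t\to\infty}\max_i\|x_i-\bar x\|/\tau,\qquad M^+=\max(M,0).$$
Fix $\varepsilon'>\varepsilon''>\varepsilon$. Call $j$ *active* if $a_j^\top\bar x\le M^+(\bar x)+2R\varepsilon'\tau$.

At late times, a point attaining $M(\bar x)$ has $a_j^\top x_{i(j)}\le s:=M^+(\bar x)+R\varepsilon''\tau$. An inactive point has $a_j^\top x_{i(j)}\ge s+2R(\varepsilon'-\varepsilon'')\tau$. Since $\phi(s+s')\le Ce^{-\mu s'}\phi(s)$ for $s,s'\ge0$, we obtain
$$\sum_{j\text{ inactive}}\pi_j=O(e^{-c\tau}),\qquad v^\top\bar x\le M^+(\bar x)+2R\varepsilon'\tau+o(1).\tag{14}$$

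The next lemma is a damped form of the perceptron cycling theorem [10]. Its Lyapunov function is adapted from the theory of polyhedral hysteresis operators [11].

**Lemma 4.** There is $K_0$, depending only on the data, such that $\limsup\|\bar x/\tau-v^*\|\le K_0\varepsilon$.

*Proof.* Put $\delta=\bar x/\tau-v^*$, $b_j=a_j-v^*$ and $E=2R\varepsilon'$. By (1) and (3), eventually $M^+(\bar x)\le\bar x^\top v^*$, so every active $j$ has $b_j^\top\delta\le E$. The vector $\delta$ is bounded, and in the time $\log\tau$ it satisfies
$$\delta'=-\delta+\sum_{j\text{ active}}\pi_jb_j+o(1).$$

Let $S$ range over the spans of subsets of $\{b_j\}$, including $\{0\}$. Let $\Pi_S$ be the orthogonal projection onto $S^\perp$. Choose $\omega>0$ such that $\|\Pi_Sb_j\|\ge\omega$ whenever $b_j\notin S$. Define
$$c_0=0,\qquad c_{l+1}=c_l+\frac{(2+2R\sqrt{c_l})^2}{\omega^2},\qquad V=\max_S\big(\|\Pi_S\delta\|^2+c_{\dim S}E^2\big).$$

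Let $S$ attain the maximum, with $l=\dim S$. Comparison with $\{0\}$ gives $\|\delta-\Pi_S\delta\|\le\sqrt{c_l}\,E$. Hence every active $j$ satisfies
$$b_j^\top\Pi_S\delta\le(1+2R\sqrt{c_l})E.$$
If $b_j\notin S$, comparison with $S+\mathbb Rb_j$ gives
$$|b_j^\top\Pi_S\delta|\ge\|\Pi_Sb_j\|\sqrt{c_{l+1}-c_l}\,E\ge(2+2R\sqrt{c_l})E.$$
For active $j$, the quantity $b_j^\top\Pi_S\delta$ is therefore negative if $b_j\notin S$. It is zero if $b_j\in S$.

Thus $V'\le-2(V-c_mE^2)+o(1)$ almost everywhere. Since $\|\delta\|^2\le V$, letting $\varepsilon'\downarrow\varepsilon$ proves the lemma with $K_0=2R\sqrt{c_m}$. ∎

**Theorem 3.** Under Assumptions 1–2, the following hold for every solution and every agent $i$.

(a) If $q_x(z)/z\to1$ as $z\to\infty$ and $q_y$ is admissible, then $x_i/\|x_i\|\to u$.

(b) There are $K,\rho_0>0$, depending only on the data, with the following property. If $q_x$ is logarithmic with $\rho_x\le\rho_0$, and $q_y$ is ideal logarithmic with $\rho_y\le1$, then
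$$\limsup_{t\to\infty}\big\|x_i/\|x_i\|-u\big\|\le K\rho_x\rho_y .$$

(c) There is an absolute constant $c_{\rm s}\in(0,1/2]$ with the following property. If $q_x$ is logarithmic with $\rho_x\le c_{\rm s}\Gamma/\log(2/\Gamma)$, and $q_y$ is admissible, then $M(x_i)\to\infty$ and $F(x_i)\to0$.

*Proof.* **Step I (part a).** Lemma 2(ii) gives $\varepsilon=0$. Lemma 4 then gives $x_i/\tau\to v^*$.

**Step II (part b: tracker messages).** Put $d=r_x-1$. Lemma 2(i) gives $\varepsilon\le dR$. By Lemma 4, eventually $\|x_i/\tau-v^*\|\le K_1d$ for all $i$, where $K_1$ depends only on the data. For small $\rho_0$, this implies $M(x_i)\ge\gamma^2\tau/2$ eventually. Hence $\|\nabla^2f_i(x_i)\|\le Ce^{-c\tau}$.

Let $Z(t)=\int_0^t\|\dot x\|$, and let $I(t)$ be $\int_0^t\operatorname{osc}\eta$ summed over the coordinates. Integrate Lemma 1(i) for $x$ and for $y$. Using (6) and $\alpha\|\bar y\|\le R\dot\tau$, we get
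$$Z\le C\Big(1+\int_0^t\alpha\|y\|\Big)\le C(1+\tau+I),\qquad I\le C\Big(1+\int_0^te^{-c\tau}\,dZ\Big).$$
Since $e^{-c\tau}\to0$, the term $I$ can be absorbed into $Z$, giving $Z=O(1+\tau)$. Integration by parts then shows that $I(\infty)<\infty$.

**Step III (part b: state disagreement).** Suppose first that $v_k^*\ne0$. We have $|\bar x_k/\tau-v^*_k|\le K_1d$. So for a data-dependent $K_2$ and small $\rho_0$, $|\bar x_k|$ grows by a factor greater than $r_x$ between the slow times $\tau/(1+K_2d)$ and $\tau$. It meets a threshold in this interval, and at that moment all agents agree in coordinate $k$, by Lemma 2(i). Lemma 1(i), (6) and Step II then give
$$|x_{ik}-\bar x_k|\le(r_y-1)RK_2d\,\tau+C .$$
If $v_k^*=0$, Lemmas 2(i) and 4 give $|x_{ik}-\bar x_k|\le(dK_0\varepsilon+o(1))\tau$. Combining the two cases,
$$\varepsilon\le\sqrt m\,d\,\big((r_y-1)RK_2+K_0\varepsilon\big).$$
For small $\rho_0$ the last term is absorbed, so $\varepsilon\le K_3\rho_x\rho_y$ with $K_3$ depending only on the data. By Lemma 4, the limiting error in direction is at most $2(K_0+1)\varepsilon/\gamma$.

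**Step IV (part c: a time of large margin).** Again put $d=r_x-1\le2\rho_x$, and let $k_1=\lceil\log_2(1/(5d\Gamma))\rceil$. A small enough absolute $c_{\rm s}$ ensures that $k_1\ge0$ and
$$60\,d\,(k_1+1)\le\Gamma.\tag{15}$$
Let $D=\limsup\|\bar x\|/\tau$, so that $\varepsilon\le dD$. Since $\frac d{d\tau}\frac12\|\bar x\|^2=v^\top\bar x$, integrating (14) gives $D^2\le\gamma D+2RdD$. Hence $D\le2\gamma$ and $\varepsilon\le2d\gamma$.

From now on, parametrize by $\tau$. By (14), there is $T_0$ such that, for every $T\ge T_0$,
$$v^\top\bar x\le M^+(\bar x)+E\quad\text{on }[T_0,T],\qquad\text{where }E=5Rd\gamma T.\tag{16}$$
Condition (15) says that $2(k_1+1)E\le\gamma^2T/6$. In particular, $E\le\gamma^2T/12$. By (3) and (16),
$$\tfrac12(\gamma T-C)^2\le C+T\Big(\max_{[T_0,T]}M^+(\bar x)+E\Big).$$
So for large $T$, $M(\bar x)$ reaches $\gamma^2T/3$ somewhere in $[T_0,T]$.

**Step V (part c: the margin persists).** We compare $\bar x(T)$ with earlier points of the trajectory, following the last-iterate idea of [12]. Put $m_k=\gamma^2T/3-2kE$, so that $m_{k_1+1}\ge\gamma^2T/6$.

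Suppose that $M(\bar x(T))<m_{k_1+1}$. For $k\le k_1+1$, let $\tau_k$ be the last time in $[T_0,T]$ with $M(\bar x)=m_k$, and put $D_k=T-\tau_k$. As $v$ lies in the convex hull of the data, $v^\top\bar x(\tau_k)\ge m_k$ at all times. By (16), for $k\le k_1$,
$$0\le\tfrac12\|\bar x(T)-\bar x(\tau_k)\|^2=\int_{\tau_k}^Tv^\top\big(\bar x-\bar x(\tau_k)\big)\,d\tau\le E(D_k-D_{k+1})-ED_{k+1}.$$
Hence $D_{k+1}\le D_k/2$, and $D_{k_1}\le2^{-k_1}T\le E/R^2$.

But $M(\bar x)$ is $R^2$-Lipschitz in $\tau$, and it drops by more than $2E$ on $[\tau_{k_1},T]$. This is a contradiction, so $M(\bar x(T))\ge\gamma^2T/6$. Finally, $R\|x_i-\bar x\|\le E$ for large $T$, which gives $M(x_i(T))\ge\gamma^2T/12$. ∎

For the data of Theorem 1, $M$ is 1-Lipschitz. Some agent therefore has limiting directional error at least $\gamma\Delta/(1+\Delta)$. These data do not depend on the levels, so the order $\rho_x\rho_y$ in Theorem 3(b) is optimal.

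## IV. Application to SVM

Fix a network and a step-size satisfying Assumption 2, and fix $\Gamma\in(0,1]$. Call a pair of quantizers *safe* if every agent eventually classifies all training points correctly, for every data set of relative margin at least $\Gamma$, every assignment to agents, and every solution.

**Corollary 1.** Consider levels in $(0,1]$.

(i) Among safe pairs of ideal logarithmic quantizers,
$$\frac{c_{\rm s}\Gamma}{\log(2/\Gamma)}\le\sup\rho_x\rho_y\le600\,\Gamma .$$

(ii) Suppose both channels use one logarithmic quantizer of level $\rho$ with underflow, however small $\theta_0$ is. It is safe if $\rho\le c_{\rm s}\Gamma/\log(2/\Gamma)$, and unsafe if $\rho\ge300\,\Gamma$.

*Proof.* Combine Theorems 2 and 3(c). For the lower bound in (i), take $\rho_y=1$. ∎

A quantizer of level $\rho$ has $(\log2)/\rho$ values per octave, which corresponds to $\log_2(1/\rho)+O(1)$ mantissa bits. By (i), the least safe total over the two channels is $\log_2(1/\Gamma)+O(\log\log(1/\Gamma))$ as $\Gamma\to0$. This counts precision per coordinate. It is not a bit rate, since solutions of (2) may slide along thresholds.

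**Comparison with the literature.** The convergence statements in [1], [2] concern costs with a finite minimizer. Our examples satisfy the Hessian assumption of [1] but have no minimizer. They show that the exactness claim cannot extend to convergence in direction, or even to convergence of the loss. The quantized methods of [4], [5] use encoders with memory, and the results of [6]–[8] on separable data involve no quantization. Our lower bounds concern the dynamics (2), not all algorithms that send logarithmic messages.

**Comparison with the uniform quantizer.** The quantizer $q_u(z)=\rho[z/\rho]$ satisfies Theorem 3(a) for every $\rho>0$. It may be used in both channels, or in the state channel alone.

Its alphabet grows slowly. Since $x_i/\tau\to v^*$, we have $\dot\tau\le Ce^{-c\tau}$, so the states visit only $O(\log t)$ levels by time $t$. With a constant step-size, the ideal logarithmic tracker in Theorem 1 already passes through order $\log t$ levels, because $\log g\sim-\log t$.

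## V. Conclusion and Future Research

On separable data with the unregularized smoothed hinge loss, log-quantized gradient tracking can lose margin and misclassify forever, whatever balanced network and step-size are chosen within Assumption 2. Uniform state quantization removes both effects. Our bounds give the optimal order of the directional error for small state levels. They also determine the safe precision up to a logarithmic factor in the two settings of Corollary 1.

One case is not settled. When both channels use the same ideal quantizer, a level $\rho\le c_{\rm s}\Gamma/\log(2/\Gamma)$ is safe, while $25\sqrt\Gamma\le\rho\le1$ is unsafe. Closing this gap and treating sampled implementations are left for future work.
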